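\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}

\def\bR{\mathbb{R}}
\def\bN{\mathbb{N}}
\def\DD{\mathbb{D}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\bbb{\mathbf{b}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bQ{\mathbf{Q}}
\def\bS{\mathbf{S}}
\def\bW{\mathbf{W}}

\begin{document}

\title{\bf A Short Proof of Uniform Convergence of Deep Neural Networks with Lipschitz Continuous Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xu and Zhang proved that deep neural networks converge uniformly as their depth grows, provided that the weights and biases converge, the outputs stay bounded, and the limiting norm of the weights times the Lipschitz constants of the activation and the pooling is a number $\omega<1$. We prove this theorem, in its full generality, from a single estimate for one layer. The diameter of the set of all outputs at depth $k$ or more decreases to a limit $\delta$, and the estimate gives $\delta\le\omega\delta$. No series, product or fixed point theorem is used. The same estimate yields the exponential convergence rate and shows that the limit function is constant. We also remove the boundedness hypothesis, and recover the theorems of Xu and Zhang for fixed, bounded and unbounded widths and for convolutional neural networks.
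\end{abstract}

\section{Introduction}

Deep learning represents functions by long compositions of simple layers. A basic question about such a representation is whether it settles down when more and more layers are appended. For the rectified linear unit (ReLU), sufficient conditions for pointwise convergence were found in \cite{XuZhang2021} for a fixed width and in \cite{XuZhang2022} for convolutional networks. Uniform convergence was obtained in \cite{HuangXuZhang} for contractive activation functions. Xu and Zhang \cite{XuZhang} then treated general Lipschitz continuous activation functions and poolings, with widths that may be unbounded. Their main result is \cite[Theorem 3.4]{XuZhang}, on which all the other convergence theorems of that paper rest. Limits of more general architectures were recently studied in \cite{Shu} under a summability condition on the layers, which is not imposed in \cite{XuZhang}. The purpose of this paper is to give a simpler proof of the theorem of Xu and Zhang.

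The difficulty is that each layer applies a different map, so that a new error enters at every step. Two ways of handling these errors are available. The first is that of \cite{HuangXuZhang,XuZhang}. The difference of two networks is expanded back to the input layer, and the resulting sums of products are split and estimated. In \cite{XuZhang} this takes three lemmas, followed by separate estimates for three terms.

The second way is shorter and comes from the classical theory of perturbed fixed point iterations, due to Ostrowski \cite{Ostrowski} and Ortega and Rheinboldt \cite{OrtegaRheinboldt} among others; see also \cite{Jachymski} and \cite[Proposition 3.10]{Levin}. Applied to neural networks, it has three steps. One obtains a fixed point of the limiting layer from the Banach contraction principle, bounds the distance $d_n$ from the $n$-th output to this point by $d_{n+1}\le qd_n+o(1)$ with $q<1$, and proves that such an inequality forces $d_n\to0$. For networks that repeat a fixed block of layers, the contraction principle was applied in \cite{Piotrowski}.

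Our proof needs only an estimate like that of the middle step. We apply it to the diameter of the set of all outputs at depth $k$ or more. A diameter is defined without knowing the limit, so that no fixed point has to be found first. It is also monotone in $k$, so that the last step reduces to letting $k\to\infty$ in one inequality. Neither ingredient is new. The estimate for one layer appears, for a single input, in the proofs of \cite[Theorem 3.1]{HuangXuZhang} and \cite[Lemma 3.1]{XuZhang}. Shrinking diameters were used for the iterates of a single map by Kolodner \cite{Kolodner} and Browder \cite{Browder}; see also \cite{BoydWong}. Our contribution is the observation that the two together prove the whole theorem.

The paper has five sections. In section 2, we fix the setting. Section 3 contains the proof of the main theorem, followed by the exponential rate and the removal of the boundedness hypothesis. In sections 4 and 5, we deduce the results for fixed and variable widths and for convolutional neural networks, respectively. Results of \cite{XuZhang} are numbered as in its arXiv version, and none of them is used in our proofs.

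\section{Deep Neural Networks with Pooling}

In this section, we set up the networks of \cite[section 3]{XuZhang}, with a notation that covers finite and infinite widths at once.

Let $X$ and $Y$ be one of the following pairs of Banach spaces.
\begin{itemize}
\item $X=\bR^l$ and $Y=\bR^{l+\mu}$, where $\mu\ge0$ and the norm of $X$ is monotone, that is, $\|\bu\|\le\|\bv\|$ whenever $|u_i|\le|v_i|$ for all $i$.
\item $X=Y=\ell_p(\bN)$, where $1\le p\le+\infty$.
\end{itemize}
The activation function $\sigma:\bR\to\bR$ has the Lipschitz constant $L$ and acts on vectors componentwise. The pooling operator $\cP:Y\to X$, which may be nonlinear, has the Lipschitz constant $P$. The biases are vectors $\bbb_n\in X$, $n\in\bN$. The weights are bounded linear maps $\bW_1:\bR^s\to Y$ and $\bW_n:X\to Y$, $n\ge2$, measured in the operator norm. The deep neural networks are given by
\begin{equation}\label{Recursion}
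\cN_0(\bx):=\bx,\qquad \cN_n(\bx):=\sigma\big(\cP(\bW_n\cN_{n-1}(\bx))+\bbb_n\big),\ \ \bx\in\bR^s,\ n\in\bN.
\end{equation}
Networks without pooling correspond to $Y=X$ with $\cP$ the identity and $P=1$.

When $X=\ell_p(\bN)$ with $p<+\infty$, we assume that $\sigma(0)=0$. This is necessary for the networks to take values in $X$, because the components of $\sigma(\bu)$ tend to $\sigma(0)$ for every $\bu\in X$. Thus, in all cases $\sigma$ maps $X$ into $X$, and monotonicity of the norm gives
\begin{equation}\label{Lipschitz}
\|\sigma(\bu)-\sigma(\bv)\|\le L\|\bu-\bv\|,\ \ \mbox{for all}\ \ \bu,\bv\in X.
\end{equation}
Throughout the paper, $\DD$ is a nonempty bounded subset of $\bR^s$, and $C_X(\DD)$ is the space of bounded continuous functions from $\DD$ to $X$.

\section{Uniform Convergence Analysis by Diameters}

In this section, we prove the main theorem of \cite{XuZhang}. Its hypotheses are the following.
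\begin{itemize}
\item[(H1)] The sequences $\bW_n$, $n\ge2$, and $\bbb_n$, $n\in\bN$, converge in norm, to $\bW^*$ and $\bbb^*$, respectively.
\item[(H2)] $\omega:=\lim_{n\to\infty}LP\|\bW_n\|<1$.
\item[(H3)] There is a constant $\rho>0$ such that $\|\cN_n(\bx)\|\le\rho$ for all $\bx\in\DD$ and $n\in\bN$.
\end{itemize}
For $k\in\bN$, the diameter of the set of all outputs at depth $k$ or more is
$$
\delta_k:=\sup\big\{\|\cN_m(\bx)-\cN_n(\by)\|:\ m,n\ge k,\ \bx,\by\in\DD\big\}.
$$
We also put
$$
\omega_k:=\sup_{m>k}LP\|\bW_m\|\quad\mbox{and}\quad
\epsilon_k:=\sup_{m,n>k}\big(LP\rho\|\bW_m-\bW_n\|+L\|\bbb_m-\bbb_n\|\big).
$$
The following lemma describes the effect of one layer on the diameter.

\begin{lemma}\label{OneLayer}
If {\rm (H1)} and {\rm (H3)} hold, then
\begin{equation}\label{Key}
\delta_{k+1}\le\omega_k\delta_k+\epsilon_k,\ \ \mbox{for all}\ \ k\in\bN.
\end{equation}
\end{lemma}
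\begin{proof}
Let $m,n>k$ and $\bx,\by\in\DD$. The vectors $\bu:=\cN_{m-1}(\bx)$ and $\bv:=\cN_{n-1}(\by)$ satisfy $\|\bu-\bv\|\le\delta_k$ and $\|\bv\|\le\rho$. By \eqref{Recursion}, \eqref{Lipschitz} and the Lipschitz continuity of $\cP$,
$$
\|\cN_m(\bx)-\cN_n(\by)\|
\le LP\|\bW_m(\bu-\bv)+(\bW_m-\bW_n)\bv\|+L\|\bbb_m-\bbb_n\|
\le\omega_k\delta_k+\epsilon_k.
$$
Taking the supremum over $m,n,\bx,\by$ gives \eqref{Key}.
\end{proof}

We can now prove \cite[Theorem 3.4]{XuZhang}, with the added conclusion that the limit is constant.

\begin{theorem}\label{Main}
If {\rm (H1)}, {\rm (H2)} and {\rm (H3)} hold, then the networks $\cN_n$ converge uniformly on $\DD$ to a function in $C_X(\DD)$. This function is a constant $\bz^*\in X$.
\end{theorem}
\begin{proof}
The sequence $\delta_k$ is non-increasing and lies in $[0,2\rho]$, so it has a finite limit $\delta\ge0$. By (H1) and (H2), $\epsilon_k\to0$ and $\omega_k\to\omega<1$. Letting $k\to\infty$ in \eqref{Key} gives $\delta\le\omega\delta$, and hence $\delta=0$.

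Fix $\by\in\DD$. Since $\delta_k\to0$, the sequence $\cN_n(\by)$ is Cauchy and has a limit $\bz^*\in X$. Letting $n\to\infty$ in $\|\cN_k(\bx)-\cN_n(\by)\|\le\delta_k$ gives
\begin{equation}\label{Error}
\sup_{\bx\in\DD}\|\cN_k(\bx)-\bz^*\|\le\delta_k,\ \ \mbox{for all}\ \ k\in\bN,
\end{equation}
and the right-hand side tends to zero.
\end{proof}

The proof of the main theorem is now complete, and the rest of the paper draws consequences. First, passing to the limit in \eqref{Recursion} identifies $\bz^*$ as a solution of
$$
\bz=\sigma\big(\cP(\bW^*\bz)+\bbb^*\big).
$$
It is the only one, since two solutions satisfy $\|\bz-\bz'\|\le\omega\|\bz-\bz'\|$. The limit therefore depends neither on the input nor on any finite number of layers. This agrees with the classical theory recalled in section 1, although it is not stated in \cite[Theorem 3.4]{XuZhang}.

Inequality \eqref{Key} also yields the exponential convergence asserted in \cite[Theorem 3.6]{XuZhang}.

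\begin{theorem}\label{Rate}
Suppose that {\rm (H1)}, {\rm (H2)} and {\rm (H3)} hold, and that $\|\bW_n-\bW^*\|+\|\bbb_n-\bbb^*\|=O(r^n)$ for some $r\in(0,1)$. If $\theta\in[r,1)$ and $\theta>\omega$, then there is a constant $C$ such that
$$
\sup_{\bx\in\DD}\|\cN_k(\bx)-\bz^*\|\le C\theta^k,\ \ \mbox{for all}\ \ k\in\bN.
$$
\end{theorem}
\begin{proof}
Since $r\le\theta$, the triangle inequality gives a constant $c$ with $\epsilon_k\le c\theta^k$ for all $k$. Choose $K$ with $\omega_K<\theta$, and let $C:=\max\{2\rho\theta^{-K},\,c/(\theta-\omega_K)\}$. For $k\le K$ we have $\delta_k\le2\rho\le C\theta^k$. If $\delta_k\le C\theta^k$ for some $k\ge K$, then \eqref{Key} and $\omega_k\le\omega_K$ give
$$
\delta_{k+1}\le(\omega_KC+c)\theta^k\le C\theta^{k+1}.
$$
Hence $\delta_k\le C\theta^k$ for all $k$, and \eqref{Error} finishes the proof.
\end{proof}

In \cite{XuZhang}, hypothesis (H3) is verified separately for each class of networks. We end this section by showing that it always follows from the other two. The argument is the usual one with an invariant ball, as in \cite[Lemma 3.7]{Levin}.

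\begin{lemma}\label{Bounded}
Hypotheses {\rm (H1)} and {\rm (H2)} imply {\rm (H3)}.
\end{lemma}
\begin{proof}
Let $R_n:=\sup_{\bx\in\DD}\|\cN_n(\bx)\|$ and $M:=\sup_{n\in\bN}\|\sigma(\cP(\mathbf{0})+\bbb_n)\|$. By (H1) and \eqref{Lipschitz}, $M$ is finite. Comparing $\cN_n(\bx)$ with $\sigma(\cP(\mathbf{0})+\bbb_n)$, we find that
$$
R_n\le LP\|\bW_n\|R_{n-1}+M,\ \ n\in\bN.
$$
Since $\DD$ is bounded, $R_0$ is finite, and so is every $R_n$. Choose $K$ with $\omega_K<1$, and then $\rho>\max\{R_1,\dots,R_K,M/(1-\omega_K)\}$. If $n>K$ and $R_{n-1}\le\rho$, then $R_n\le\omega_K\rho+M\le\rho$. By induction, $R_n\le\rho$ for all $n\in\bN$.
\end{proof}

\section{Deep Neural Networks with Fixed and Variable Widths}

In this section, we deduce the convergence theorems of \cite[sections 4--6]{XuZhang}. For a fixed width, with or without pooling, no further argument is needed: Theorems \ref{Main} and \ref{Rate} and Lemma \ref{Bounded}, with $X=\bR^l$, give \cite[Theorems 4.3--4.5]{XuZhang}.

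We turn to networks without pooling whose weights $\bW_n\in\bR^{m_n\times m_{n-1}}$ and biases $\bbb_n\in\bR^{m_n}$ have variable sizes, with $m_0:=s$. If the widths are bounded, we take $X:=\bR^l$ with $l:=\max_{n\in\bN}m_n$ and a monotone norm. Otherwise we take $X:=\ell_p(\bN)$, where $p\in[1,+\infty]$ if $\sigma(0)=0$ and $p=+\infty$ if $\sigma(0)\ne0$. A vector in $\bR^{m_n}$, $n\in\bN$, is given the norm of its extension by zeros to $X$. Padding with zeros turns the weights and biases into $\tilde\bW_1:\bR^s\to X$, $\tilde\bW_n:X\to X$, $n\ge2$, and $\tilde\bbb_n\in X$. These define networks $\tilde\cN_n$ through \eqref{Recursion}. As in \cite{XuZhang}, convergence for variable widths means convergence of the padded objects.

The next theorem contains \cite[Theorems 5.4 and 6.7]{XuZhang}.

\begin{theorem}\label{Variable}
If $\tilde\bW_n$ and $\tilde\bbb_n$ converge and $\lim_{n\to\infty}L\|\bW_n\|<1$, then $\tilde\cN_n$ converges uniformly on $\DD$ to a constant in $X$. If $\tilde\bW_n$ and $\tilde\bbb_n$ converge exponentially, then so does $\tilde\cN_n$.
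\end{theorem}
\begin{proof}
Let $n\ge2$ and $\bu\in X$, and let $\bu'$ consist of the first $m_{n-1}$ components of $\bu$. By monotonicity of the norm,
$$
\|\tilde\bW_n\bu\|=\|\bW_n\bu'\|\le\|\bW_n\|\|\bu'\|\le\|\bW_n\|\|\bu\|.
$$
Thus $\|\tilde\bW_n\|\le\|\bW_n\|$, and the padded networks satisfy (H1) and (H2). Lemma \ref{Bounded} and Theorems \ref{Main} and \ref{Rate} now apply.
\end{proof}

\section{Uniform Convergence of Convolutional Neural Networks}

In this section, we deduce the convergence theorems of \cite[section 7]{XuZhang}. We write a convolution as a polynomial in the shift, so that the triangle inequality replaces the interpolation theorems used there.

Let $\tau\in\bN$ and let $\bw^{(n)}:=[w_0^{(n)},\dots,w_\tau^{(n)}]^\top$, $n\in\bN$, be filter masks. The convolutional neural network has the widths $m_n:=s+n\tau$. The $(i,j)$ entry of $\bW_n\in\bR^{m_n\times m_{n-1}}$ is $w^{(n)}_{i-j}$ if $0\le i-j\le\tau$, and is zero otherwise. We take $X:=\ell_p(\bN)$, with $p$ as in section 4. Let $\bS$ be the right shift on $X$ and $\bQ_m$ the projection onto the first $m$ components. Both have norm one. For $n\ge2$, the two extensions of $\bW_n$ considered in \cite{XuZhang}, by constant diagonals and by zeros, are respectively
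\begin{equation}\label{Shift}
\bar\bW_n=\sum_{j=0}^\tau w_j^{(n)}\bS^j\quad\mbox{and}\quad\tilde\bW_n=\bar\bW_n\bQ_{m_{n-1}}.
\end{equation}
We denote the corresponding networks by $\bar\cN_n$ and $\tilde\cN_n$. In both, the first weight matrix and all biases are padded with zeros.

The next theorem contains \cite[Theorems 7.2, 7.3 and 7.7]{XuZhang}.

\begin{theorem}\label{CNN}
Suppose that $\tilde\bbb_n$ converges in $X$ and that $\bw^{(n)}$ converges to $\bw^*\in\bR^{\tau+1}$.
\begin{itemize}
\item[(i)] If $\bw^*=\mathbf{0}$, then $\tilde\cN_n$ converges uniformly on $\DD$ to a constant in $X$.
\item[(ii)] If $L\sum_{j=0}^\tau|w_j^*|<1$, then $\bar\cN_n$ converges uniformly on $\DD$ to a constant in $X$.
\end{itemize}
In both cases, the convergence is exponential if the biases and the masks converge exponentially.
\end{theorem}
\begin{proof}
Let $\bW^*:=\sum_{j=0}^\tau w_j^*\bS^j$. By \eqref{Shift} and the triangle inequality, for $n\ge2$,
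$$
\|\tilde\bW_n\|\le\|\bar\bW_n\|\le\sum_{j=0}^\tau|w_j^{(n)}|
\quad\mbox{and}\quad
\|\bar\bW_n-\bW^*\|\le\sum_{j=0}^\tau|w_j^{(n)}-w_j^*|.
$$
In case (i), it follows that $\tilde\bW_n\to0$. In case (ii), it follows that $\bar\bW_n\to\bW^*$ and $\lim_{n\to\infty}L\|\bar\bW_n\|<1$. In each case (H1) and (H2) hold, and the weights converge at least as fast as the masks. The assertions follow from Lemma \ref{Bounded} and Theorems \ref{Main} and \ref{Rate}.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{BoydWong}
D. W. Boyd and J. S. W. Wong, Another proof of the contraction mapping principle, {\it Canad. Math. Bull.} {\bf 11} (1968), 605--606.

\bibitem{Browder}
F. E. Browder, On the convergence of successive approximations for nonlinear functional equations, {\it Indag. Math.} {\bf 30} (1968), 27--35.

\bibitem{HuangXuZhang}
W. Huang, Y. Xu and H. Zhang, Convergence of deep neural networks with general activation functions and pooling, arXiv:2205.06570, 2022.

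\bibitem{Jachymski}
J. R. Jachymski, An extension of A. Ostrowski's theorem on the round-off stability of iterations, {\it Aequationes Math.} {\bf 53} (1997), 242--253.

\bibitem{Kolodner}
I. I. Kolodner, On the proof of the contractive mapping theorem, {\it Amer. Math. Monthly} {\bf 74} (1967), 1212--1213.

\bibitem{Levin}
D. Levin, N. Dyn and P. V. Viswanathan, Attractors of sequences of function systems and their relation to non-stationary subdivision, arXiv:1612.00630, 2016.

\bibitem{OrtegaRheinboldt}
J. M. Ortega and W. C. Rheinboldt, On a class of approximate iterative processes, {\it Arch. Rational Mech. Anal.} {\bf 23} (1967), 352--365.

\bibitem{Ostrowski}
A. M. Ostrowski, The round-off stability of iterations, {\it Z. Angew. Math. Mech.} {\bf 47} (1967), 77--81.

\bibitem{Piotrowski}
T. Piotrowski and K. Rykaczewski, Iterative neural networks with bounded weights, arXiv:1908.05982, 2019.

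\bibitem{Shu}
J. Shu, J. Jia, D. Meng and Z. Xu, A limit theory of foundation models: a mathematical approach to understanding emergent intelligence and scaling laws, arXiv:2604.24037, 2026.

\bibitem{XuZhang2021}
Y. Xu and H. Zhang, Convergence of deep ReLU networks, arXiv:2107.12530, 2021.

\bibitem{XuZhang2022}
Y. Xu and H. Zhang, Convergence of deep convolutional neural networks, arXiv:2109.13542, 2021.

\bibitem{XuZhang}
Y. Xu and H. Zhang, Uniform convergence of deep neural networks with Lipschitz continuous activation functions and variable widths, {\it IEEE Trans. Inform. Theory} {\bf 70} (2024), no. 10, 7125--7142; arXiv:2306.01692.

\end{thebibliography}
}

\end{document}
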